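# Evaluating Decision Networks Block by Block

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the exact evaluation of decision networks whose decisions cannot be optimized one at a time.

Zhang, Qi and Poole (1993) detach a decision from a network when its own observations separate it from the other decisions. We give a decomposition theorem that also admits unobserved separating variables, provided they have boundedly many values. It replaces a single optimal decision function by a short list of candidates.

The theorem leads to a graphical condition, *blockwise-decomposability*, on a skeleton with a designated set of nodes of bounded frame size. The condition can be tested in polynomial time and is strictly weaker than solubility. For every fixed skeleton that meets it, evaluation takes time polynomial in the size of the tables, however large the remaining frames are.

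We also prove a converse under two assumptions: the available actions may depend on the information state, and a decision that observes all the parents of another decision observes that decision too. If the condition then fails, evaluation is NP-hard for some constant bound on the designated frames.

**Key words:** decision networks, limited memory influence diagrams, decomposition, evaluation, complexity.

## 1 Introduction

A decision network describes several decisions that serve a common utility but are made with different information. Zhang, Qi and Poole (1993, Theorem 1) showed how to evaluate a smooth stepwise-decomposable network. One cuts it at the parents of a decision, optimizes the *tail*, and continues with the *body*. Lauritzen and Nilsson (2001) extended one-at-a-time evaluation to *soluble* networks, and Koller and Milch (2003) determined when the optimization of one decision can depend on another.

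These criteria look only at arcs. Once two decisions depend on each other, they prescribe a joint optimization, whose search space is exponential in the number of information states. Yet the dependence may pass through variables with few values, such as a binary action or a hidden diagnosis. Decentralized detection is a well-known case in which this helps (Tsitsiklis 1993).

We ask when it helps in an arbitrary network. Fix a skeleton $G$, a set $B$ of its nodes, and a bound $q$ on the frame sizes in $B$. All other frames, and all tables, are input. We define blockwise-decomposability of $(G,B)$ and prove three things.

1. The condition can be tested in time polynomial in the size of $G$. Soluble skeletons and smooth stepwise-decomposable skeletons satisfy it for every $B$.
2. If it holds, evaluation takes polynomial time, with an exponent that depends on $G$ and $q$.
3. If it fails and $G$ is *saturated*, evaluation of networks with *framing functions* is NP-hard for some constant $q$.

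Framing functions and saturation are the two assumptions mentioned in the abstract. The algorithm needs neither of them.

There are three parts. Part I introduces the condition. Part II contains the decomposition theorem, the algorithm and the converse. Part III discusses earlier work and the limits of the results.

# Part I: Decision networks and their blocks

Section 2 presents an example, section 3 fixes the model, and section 4 defines blocks and establishes their graphical properties.

## 2 Blocks intuitively

A company prospects in two regions $r=1,2$, with two crews $i=1,2$ in each. A hidden geological condition $h$ has few values. Region $r$ has a detailed survey $z_r$. Each crew takes a detailed reading $x_{ri}$, which depends on $h$ and $z_r$. It then makes a yes-or-no decision $d_{ri}$, knowing $z_r$ and $x_{ri}$. The utility depends on $h$ and the four decisions.

The best decision function of each crew depends on those of all the others, so the network is not soluble. No observation is shared by all four crews, and the readings are not independent given $h$.

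However, the two regions interact only through $h$ and the actions. Whatever one region does, a few real numbers describe its effect on the other. Within a region both crews know the survey, and once its value is fixed, they too interact through a few real numbers.

We can therefore work from the inside out. For each value of the survey, we list the responses that are best for some setting of the inner numbers. We then combine these lists, over all values of the survey, according to the outer numbers. Each stage produces only polynomially many candidates.

If $h$ may have arbitrarily many values, the first separation is lost. Section 7 shows that evaluation with framing functions then becomes NP-hard.

## 3 Formal definitions

A *skeleton* $G$ is an acyclic directed graph. Its node set $X$ consists of random nodes $C$, decision nodes $D$, and childless value nodes $U$. Put $Y=C\cup D$.

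We write $\pi(x)$ for the parents of $x$ and $fa(x)=\pi(x)\cup\{x\}$ for its *family*. For a set $\Gamma$, $fa(\Gamma)$ is the union of the families of its members. The set $An(x)$ consists of $x$ and its proper ancestors. The *moral graph* $M(x)$ has node set $An(x)$, and joins two nodes when both belong to the family of a node of $An(x)$.

A *decision network* over $G$ gives each $x\in Y$ a finite frame $\Omega_x$, each random node a table $P(x\mid\pi(x))$, and each value node $v$ a table $f_v(\pi(v))$. Frames and tables are listed explicitly, and the entries are rational. We denote the input length by $n$.

A network may also have *framing functions* (Qi, Zhang and Poole 1994). These specify a nonempty set of legitimate actions for each decision $d$ and each information state in $\Omega_{\pi(d)}$. In their absence every action is legitimate.

A *policy* $\delta$ has, for each $d$, a decision function $\delta_d$ that selects a legitimate action in every information state. Its value $E_\delta$ is the expectation of $\sum_{v\in U}f_v$. To *evaluate* the network is to find a policy of maximum value, together with that value.

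For $B\subseteq Y$ and an integer $q\ge2$, let $\mathrm{EVAL}(G,B,q)$ be the problem of evaluating networks over $G$, with framing functions allowed, in which $|\Omega_x|\le q$ for all $x\in B$.

For $Z\subseteq Y$ and $z\in\Omega_Z$, the *$z$-slice* of $\delta_d$ is its restriction to the information states that agree with $z$ on $Z\cap\pi(d)$. A $z$-slice for a set of decisions consists of one for each member.

## 4 Blockwise-decomposable skeletons

Let $d$ and $e$ be distinct decisions. We say that $d$ *relies on $e$ through* a value node $v$ if $d,e\in An(v)$ and some path of $M(v)$ from $v$ to $fa(e)$ avoids $fa(d)$. We say that $d$ *relies on* $e$ if this holds for some $v$. This is the relation of Koller and Milch (2003), expressed by moral graphs.

A set $N\subseteq Y$ is *closed* if it contains $B$ and every decision whose parents all lie in $N$. Let $cl(Z)$ be the smallest closed set containing $Z$. Under a given policy, the values of $B\cup Z$ determine those of $cl(Z)$. "Outside $N$" will always mean "in $Y\setminus N$".

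Two decisions $d,e$ are *$N$-linked* if, for some value node $v$ with $d,e\in An(v)$, a path of $M(v)$ lying outside $N$ joins $fa(d)$ to $fa(e)$. The path may be a single node. They are *$N$-coupled* if they are $N$-linked and each relies on the other.

The connected components of $D$ under $N$-coupling are the *$N$-blocks*. Enlarging $N$ can only split blocks. For a set $A$ of decisions, let $S(A)=\bigcap_{d\in A}\pi(d)$.

**Definition.** The pair $(G,B)$ is *blockwise-decomposable* if, for every closed $N$, the members of each $N$-block with at least two members have a common parent outside $N$.

It is not necessary to inspect every closed set.

> **Procedure TEST**$(K,Z)$
>
> - Input: a union $K$ of $cl(Z)$-blocks whose members all observe $Z$.
>
> For each $cl(Z)$-block $A\subseteq K$ with $|A|\ge2$: **if** $S(A)\subseteq cl(Z)$, reject; **else** call TEST$(A,S(A))$.

**Proposition 1** *TEST$(D,\emptyset)$ takes time polynomial in the size of $G$. It finishes without rejecting if and only if $(G,B)$ is blockwise-decomposable.*

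**Proof:** The set $Z$ grows strictly along the recursion, and the sets $K$ at any one depth are disjoint. Blocks are found by graph searches. This gives the time bound. A rejection exhibits a violation of the definition.

Suppose there is no rejection. Let $N$ be closed, and let $A'$ be an $N$-block with $|A'|\ge2$. Take a deepest call $(K,Z)$ with $A'\subseteq K$ and $Z\subseteq N$. As $cl(Z)\subseteq N$, the set $A'$ lies in a $cl(Z)$-block $A\subseteq K$. The call $(A,S(A))$ is then made, so $S(A)\not\subseteq N$. Since $S(A)\subseteq S(A')$, the block $A'$ has a common parent outside $N$. □

If no two decisions rely on each other, all blocks are singletons and the condition holds for every $B$. This covers soluble skeletons, whose decisions can by definition be ordered so that none relies on an earlier one.

It also covers smooth stepwise-decomposable skeletons. A candidate decision, in the sense of Zhang, Qi and Poole, relies on no decision. Reliance among the other decisions survives in the body: in a witnessing path, replace everything up to the last downstream node by the new value node. Induction therefore excludes mutual reliance.

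In the example of section 2, let $B$ consist of $h$ and the decisions. The $B$-blocks are the two regions, and adding $z_r$ splits region $r$ into singletons. Hence the condition is strictly weaker than solubility.

### 4.1 Decisions that are not relied on

Let $d\in An(v)$. Call two nodes of $An(v)$ *$d$-adjacent* if their families share a node not in $fa(d)$. The connected components of this relation are the *$d$-classes at $v$*. Every edge of $M(v)$ lies in a family, so $d$ relies on $e$ through $v$ exactly when $e$ and $v$ are in the same class.

**Lemma 1** *Let $d,e\in An(v)$ be distinct decisions such that $d$ does not rely on $e$ through $v$. Let $\Gamma(d,e)$ be the $d$-class of $e$ at $v$.*

*(a) $\Gamma(d,e)$ consists of proper ancestors of $d$. A path of $M(v)$ that starts in $fa(e)$ and meets $fa(d)$ only in its last node is a path of $M(d)$.*

*Suppose further that $d$ does not rely on $e$ at all.*

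*(b) $\Gamma(d,e)$ is the same at every value descendant of $d$, and $e$ relies on $d$.*

*(c) Let $d'$ be a third decision. If $d$ relies on $d'$, so does $e$. If $d$ is $N$-linked to both $e$ and $d'$, then $e$ is $N$-linked to $d'$.*

*(d) If $d$ and $d'$ rely on each other and $d'$ does not rely on $e$, then $\Gamma(d,e)=\Gamma(d',e)$. This set $\Gamma$ satisfies $fa(\Gamma)\cap fa(d)=fa(\Gamma)\cap fa(d')$.*

**Proof:** (a) A node of $An(v)\setminus An(d)$ has a directed path to $v$ that avoids $fa(d)$, so it is in the class of $v$. The node $d$ forms a class by itself. This proves the first claim. Along a path of the stated kind, the family containing each edge shares a node not in $fa(d)$ with the preceding family, beginning with $fa(e)$. All these families therefore belong to nodes of $\Gamma(d,e)\subseteq An(d)$.

(b) By (a), $e$ is an ancestor of each value descendant of $d$, and its class there lies in $An(d)$. That class is thus the component of $e$ under $d$-adjacency within $An(d)$. A directed path from $d$ to $v$ avoids $fa(e)$, so $e$ relies on $d$.

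(c) A path witnessing that $d$ relies on $d'$ avoids $fa(e)$, since otherwise $d$ would rely on $e$. As $e\in An(d)$, the same path shows that $e$ relies on $d'$.

By (a), the link between $e$ and $d$ can be taken in $M(d)$. It then lies in the moral graph that carries the link between $d$ and $d'$. The two links join within the clique $fa(d)$.

(d) Work at a common value descendant of $d$ and $d'$. Let $\Gamma$ be the component of $e$ under the relation "the families share a node not in $fa(d)\cup fa(d')$". It is contained in both classes.

If $fa(\Gamma)$ met $fa(d')\setminus fa(d)$, then $d'$ would belong to $\Gamma(d,e)$. By (b), $d$ would then not rely on $d'$, a contradiction. The same argument applies with $d$ and $d'$ exchanged. So $fa(\Gamma)$ meets $fa(d)$ and $fa(d')$ in the same set. It follows that $\Gamma$ is closed under both $d$-adjacency and $d'$-adjacency. □

**Lemma 2** *Let $A$ be an $N$-block, and let a decision $e\notin A$ be $N$-linked to $d\in A$. Then either no member of $A$ relies on $e$, or $d$ is a proper ancestor of every member of the $N$-block of $e$.*

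**Proof:** Suppose $d$ does not rely on $e$, and let $d'$ be $N$-coupled to $d$. By Lemma 1(c), $e$ is $N$-linked to $d'$ and relies on it. Since $e\notin A$, $d'$ does not rely on $e$. Continuing through the block, every member of $A$ is linked to $e$ and does not rely on it. By Lemma 1(a), $e$ is a proper ancestor of every member of $A$.

If $d$ does rely on $e$, then $e$ does not rely on $d$, because they are in different blocks. Apply the preceding paragraph to the block of $e$. □

### 4.2 The body of a block

Let $A$ be an $N$-block, and let $U_A$ be the set of value nodes with an ancestor in $A$. Consider the pairs of a member $d\in A$ and a decision $e\notin A$ such that $d$ and $e$ share a value descendant and no member of $A$ relies on $e$. The *body* $\Gamma_A$ is the union of $\Gamma(d,e)$ over these pairs.

**Lemma 3** *Every node of $\Gamma_A$ is a proper ancestor of every member of $A$. If $v\in U_A$ and $x\in An(v)\setminus\Gamma_A$, then $fa(x)\cap fa(\Gamma_A)\subseteq S(A)$.*

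**Proof:** Fix one of the decisions $e$. By Lemma 1(d), neither $\Gamma=\Gamma(d,e)$ nor $fa(\Gamma)\cap fa(d)$ depends on the choice of $d\in A$. Lemma 1(a) gives the first claim. It also shows that $d\notin fa(\Gamma)$, so the common intersection lies in $S(A)$.

Choose $d\in A\cap An(v)$. Since $\Gamma$ is a $d$-class at $v$ and $x\notin\Gamma$, we have $fa(x)\cap fa(\Gamma)\subseteq fa(\Gamma)\cap fa(d)\subseteq S(A)$. □

# Part II: Evaluation by blocks

Section 5 shows how the rest of a network acts on a block. Section 6 turns this into an algorithm, and section 7 proves the converse.

## 5 The decomposition theorem

For a set $K$ of decisions, let $R_N(K)$ consist of the decisions not in $K$ that are $N$-linked to some member of $K$ and relied on by some member of $K$. These are the decisions that must be settled before $K$. Put $\kappa=|U|\,q^{|B|}$.

**Theorem 1** *Consider any network in which the nodes of $B$ have at most $q$ values. Let $N=cl(Z)$, and let $A$ be an $N$-block with $Z\subseteq S=S(A)$. Fix $z\in\Omega_Z$ and a $z$-slice $\sigma$ for $R_N(A)$.*

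*From the tables and $\sigma$ one can compute vectors $a(s,\rho)$, where $s\in\Omega_S$ extends $z$ and $\rho$ is an $s$-slice for $A$. Each takes time $n^{O(|X|)}$, and they have the following properties.*

1. *Let $\delta$ be a policy that agrees with $\sigma$. There are a number $c$, numbers $\lambda(s)\ge0$ and a vector $\theta$ such that replacing the $s$-slices of $A$ in $\delta$ by arbitrary slices $\rho_s$ gives a policy of value*
$$c+\sum_{s\text{ extending }z}\lambda(s)\,\langle\theta,a(s,\rho_s)\rangle .\tag{1}$$
2. *If every member of $A$ has a parent outside $N$, then $\theta$ can be chosen with at most $\kappa$ nonzero entries.*
3. *If the members of $A$ rely only on decisions in $A\cup R_N(A)$, then $\theta$ can instead be computed from the tables and $\sigma$, independently of $\delta$.*

**Proof:** Changing the $z$-slice of $A$ affects only the terms $E[f_v\mathbf 1_{S=s}]$ with $v\in U_A$ and $s$ extending $z$. Collect all other contributions in $c$.

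Each affected term is a sum of products with one factor for each $x\in An(v)$. The factor is a conditional probability, the indicator of a decision function, or $f_v$. Its variables lie in $fa(x)$.

Let $I=fa(\Gamma_A)\setminus S$. By Lemma 3, the factors of $\Gamma_A$ occur for every $v\in U_A$, and no other factor contains a variable of $I$. Summing their product over $I$ gives a number $\lambda(s)\ge0$. It depends neither on $v$ nor on the decision functions of $A$.

The remaining variables form the set $Y_v=An(v)\setminus(I\cup\{v\})$, which contains $S$. Let $W_v$ consist of the nodes of $Y_v\setminus N$ that are joined to the family of a member of $A\cap An(v)$ by a path of $M(v)$ outside $N$. Note that $S\setminus N\subseteq W_v$.

Call a remaining factor *near* if it belongs to a member of $A$ or contains a variable of $W_v$. Call it *far* otherwise. Families are cliques, so the variables of a near factor lie in $W_v\cup N$.

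Index the coordinates of our vectors by pairs $(v,t)$, where $v\in U_A$ and $t$ is a configuration of $N\cap Y_v$ extending $z$. Define
$$a_{v,t}(s,\rho)=\sum_{\substack{w\in\Omega_{W_v}\\(t,w)\text{ extends }s}}\ \prod\text{near factors},
\qquad
\theta_{v,t}=\sum_{Y_v\setminus(N\cup W_v)}\ \prod\text{far factors}.$$
Then
$$E\big[f_v\,\mathbf 1_{S=s}\,\mathbf 1_{N\cap Y_v=t}\big]=\lambda(s)\,\theta_{v,t}\,a_{v,t}(s,\rho_s).\tag{2}$$
Summing (2) gives (1).

Every decision in $An(v)\setminus(A\cup\Gamma_A)$ is relied on by a member of $A$, by the definition of the body. If its factor is near, it is also $N$-linked to a member of $A$, and hence belongs to $R_N(A)$. Only configurations extending $z$ occur, so $a(s,\rho)$ can be computed as claimed. Under the hypothesis of statement 3, the far factors likewise involve no decision beyond $R_N(A)$. This proves statement 3.

For statement 2, observe that each node of $N\setminus(B\cup Z)$ is a decision with all its parents in $N$. By hypothesis it is not in $A$. At most $q^{|B|}$ configurations of $N$ extend $z$ and obey the decision functions that $\delta$ assigns to these nodes. If $t$ is not the restriction of one of them, the left side of (2) is zero for all $s$ and $\rho_s$. We may then replace $\theta_{v,t}$ by zero. At most $\kappa$ entries remain. □

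Take $Z=\emptyset$ and $A=\{d\}$, where $d$ relies on no decision. By statement 3, maximizing $\langle\theta,a(s,\cdot)\rangle$ at each information state gives a decision function that is optimal whatever the others are. This recovers the optimization of the tail in Zhang, Qi and Poole, and the corresponding step of Lauritzen and Nilsson.

Statement 2 goes further. The block may rely on decisions that are still undetermined, and all of them together affect its best response only through $\kappa$ entries of one vector.

## 6 Evaluating blockwise-decomposable networks

We do not know $\theta$, but we can list the responses to all its possible values. Fix a topological order of $G$.

> **Procedure LIST**$(K,Z,z,\sigma)$
>
> - Input: a pair $(K,Z)$ visited by TEST, a value $z\in\Omega_Z$, and a $z$-slice $\sigma$ for $R_N(K)$, where $N=cl(Z)$.
> - Output: a list $L$ of $z$-slices for $K$.
>
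> 1. Let $L$ contain only the empty assignment. Order the $N$-blocks in $K$ by their topologically first members, latest first.
> 2. For each block $A$ in turn, replace every $\ell\in L$ by its extensions with the following $z$-slices for $A$.
>    - **If** $A=\{d\}$ and $\pi(d)\subseteq N$, take all slices that differ from one fixed slice in at most $q^{|B|}$ information states.
>    - **Else** form a list $L_s$ for each $s\in\Omega_{S(A)}$ extending $z$. When $|A|=1$, it contains all legitimate actions at $s$. When $|A|\ge2$, it is LIST$(A,S(A),s,\sigma')$, with $\sigma'$ taken from $\sigma$ and $\ell$. For every $\theta$ with at most $\kappa$ nonzero entries, take the slice that uses, at each $s$, the first maximizer of $\langle\theta,a(s,\cdot)\rangle$ in $L_s$.

**Theorem 2** *If $(G,B)$ is blockwise-decomposable, then $\mathrm{EVAL}(G,B,q)$ can be solved exactly in time $n^{\gamma}$, where $\gamma=(|X|\,q^{|B|})^{O(|X|)}$. In particular, it takes polynomial time for fixed $G$ and $q$.*

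**Proof:** We first check that the procedure has the data it needs. We have $R_N(A)\subseteq K\cup R_N(K)$. By Lemma 2, a member of $R_N(A)\cap K$ lies in a block that is treated before $A$. So $\sigma$ and $\ell$ supply a $z$-slice for $R_N(A)$. They also supply $\sigma'$, because $R_{cl(S(A))}(A)\subseteq R_N(A)$ and $Z\subseteq S(A)$. The recursion follows TEST and has depth at most $|Y|$.

We prove the following by induction, starting from the deepest calls.

> For every policy $\delta$ that agrees with $\sigma$, the output contains a $z$-slice for $K$ that is best when the rest of $\delta$ is held fixed.

Consider first one block $A$ and a policy that agrees with $\sigma$ and $\ell$. We claim that step 2 offers a best $z$-slice for $A$.

In the first case of step 2, the values of $B\cup Z$ determine the information state of $d$. So at most $q^{|B|}$ states extending $z$ have positive probability. Which states these are does not depend on $\delta_d$, and the actions at the other states do not matter.

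In the second case, every member of $A$ has a parent outside $N$. Indeed, a decision without such a parent has its whole family in $N$ and is linked to no decision. Statements 1 and 2 of Theorem 1 therefore apply. Each $L_s$ contains a maximizer of the corresponding term of (1), either trivially or by induction. Since $\lambda(s)\ge0$, the slice selected by the true $\theta$ maximizes every term. This proves the claim.

Now give $K$ a best $z$-slice in $\delta$. Go through the blocks in the order of step 1, and replace the slice of each by a best one among those offered for the replacements made so far. The value never decreases, and the final slice belongs to $L$. This completes the induction.

It follows that the call with $K=D$ and $Z=\emptyset$ returns a list containing an optimal policy. We find it by computing the value of each member, in time $n^{O(|X|)}$ per member.

It remains to enumerate the choices made by the vectors $\theta$. There are $n^{O(\kappa|X|)}$ possible supports. For a fixed support, the selected slice depends only on the signs of the linear forms
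$$\langle\theta,\ a(s,\rho)-a(s,\rho')\rangle,\qquad \rho,\rho'\in L_s .$$
There are $H\le\sum_s|L_s|^2$ such forms, in at most $\kappa$ variables. By the standard count of the faces of a hyperplane arrangement (Edelsbrunner 1987), they have at most $\sum_{i\le\kappa}2^i\binom Hi\le(2H+1)^\kappa$ sign vectors. We list these by adding one form at a time and testing each extension by linear programming. The coefficients are sums of products of input numbers, so they have polynomial length.

Each call treats at most $|D|$ blocks. Thus one level of recursion multiplies the exponent of the running time and of the list size by a factor polynomial in $\kappa$ and $|X|$. The depth bound gives the stated $\gamma$. □

Some dependence of the exponent on $q$ is to be expected. Take the skeleton $x\to d_1\to d_2\to v\leftarrow x$ with $B=\{d_1\}$, which is blockwise-decomposable. Let $x$ be a uniform element of a ground set, let $d_2$ select one of the given subsets, and pay 1 when that subset contains $x$. The optimum is 1 exactly when $q$ subsets cover the ground set. That problem is W[2]-hard in $q$ (Downey and Fellows 1999), so a running time $f(q)n^{O(1)}$ would imply $\mathrm{FPT}=\mathrm W[2]$.

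## 7 Skeletons that are not blockwise-decomposable

Call $G$ *saturated* if, for distinct decisions $e$ and $d$, the inclusion $\pi(e)\subseteq\pi(d)$ implies $e\in\pi(d)$. In words, an action that a decision maker could recompute is shown as observed. The condition holds vacuously when each decision has an observation of its own, as in section 2.

**Theorem 3** *Suppose $G$ is saturated and $(G,B)$ is not blockwise-decomposable. Then $\mathrm{EVAL}(G,B,q)$, in which framing functions are allowed, is NP-hard for some $q$ depending only on $G$.*

Throughout this section, fix a closed set $N$ and an $N$-block $A$ with $|A|\ge2$ and $S(A)\subseteq N$. The proof needs some preparation.

### 7.1 Networks that perform tests

In our networks the state of a node is a tuple of fields. A random node computes its fields from those of its parents and from independent uniform draws.

A few decisions are *players*. A player computes its fields from those of its parents and from a *choice*, and its framing function allows exactly the tuples so obtained. Every other decision is forced by its framing function to compute prescribed fields. The *view* of a decision is the state of its parents. Any policy can be described by giving each player's choice as a function of its view.

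A node *publishes* a quantity by storing it in a field that all its descendants in $Y$ copy. The quantity is then available to every value descendant. A value node that is told to publish a quantity simply computes it.

Value nodes perform tests and pay $-1$ for each failure. A policy is *perfect* if its value is zero, that is, if it passes every test with probability one.

Some fields, called *labels*, hold the name of a variable or constraint of a Boolean instance. Only nodes outside $N$ will hold labels. The number of fields, and the range of every other field, will be bounded in terms of $G$. Hence the frames in $B$ have constant size, and the tables can be written in polynomial time.

Let $F$ be $\mathbb F_2$ or $\mathbb F_2^3$. For $\alpha\in\{0,1\}^t$ and $m\in F$, write $\alpha m$ for the vector $(\alpha_1m,\dots,\alpha_tm)$.

**Lemma 4 (hidden message)** *Suppose $G$ is saturated, $d$ relies on $e$ through $v$, and $e$ can compute a quantity $\mu\in F$. One can add uniform draws $\omega\in F^t$, with $t\le|Y|$, and boundedly many $F$-valued fields so that $v$ can compute $\mu$. All added fields are functions of $(\omega,\mu)$. Those in the view of $e$ are functions of $\omega$, and those in the view of $d$ are functions of $\omega+\mathbf 1\mu$.*

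**Proof:** Take a path $u_0,u_1,\dots$ of $M(v)$ from $fa(e)$ to $v$ that avoids $fa(d)$. Let $u_t$ be its first node not in $An(d)$. Put $y_0=e$. For $1\le i\le t$, choose $y_i\in An(v)$ whose family contains $u_{i-1}$ and $u_i$.

For $i<t$, the node $u_i$ is a proper ancestor of $d$ but not a parent of $d$. By saturation, a decision with these two properties has a parent with the same two properties. Going backwards, we obtain a directed path from a random node to $u_i$ that avoids $fa(d)$. Draw $\omega_i$ at its first node and copy it along this path only.

Set $\omega_t=0$. Let $y_0$ publish $\mu+\omega_0$, and let $y_i$ publish $\omega_{i-1}+\omega_i$ for $1\le i\le t$. The sum of the publications is $\mu$, and all of them are available to $v$.

Only the publication of $e$ involves $\mu$, and it is not in the view of $e$. Since $u_t\in fa(y_t)$, the node $y_t$ is not an ancestor of $d$, so the last publication does not reach $d$. The other publications are functions of $\omega_0+\mu,\dots,\omega_{t-1}+\mu$. □

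We describe this construction by saying that $e$ *sends $\mu$ to $v$, hidden from $d$*. Different uses have independent draws and separate fields.

A sender may see some of the draws, and may try to signal by adapting its choice to them. The next lemma shows that this does not defeat our reductions.

An instance of TRIPLES has Boolean variables $j$, each of type 1, 2 or 3. A constraint $i$ names one variable of each type and a nonempty set $T_i\subseteq\mathbb F_2^3$ of allowed values. We write $j\in i$ if $i$ names $j$. For a triple $m$, we write $m[j]$ for the coordinate given by the type of $j$.

Satisfiability of TRIPLES is NP-hard. Given a 3SAT formula, make one copy of each variable for each type and constrain the three copies to be equal. Then let the three positions of each clause use the three types.

**Lemma 5** *Let $F=\mathbb F_2^3$ and $\alpha,\beta\in\{0,1\}^t$. Let $g_i:F^t\to T_i$ and $h_j:F^t\to\mathbb F_2$ be functions. Suppose that for all $j\in i$ and all $\omega\in F^t$ there is an $m\in F$ with*
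$$g_i(\omega+\alpha m)=m,\qquad h_j(\omega+\beta m)=m[j].\tag{3}$$
*Then $j\mapsto h_j(0)$ satisfies every constraint.*

**Proof:** Fix $i$. By (3), the map $\tau\mapsto\tau+\alpha g_i(\tau)$ is onto, since it sends $\omega+\alpha m$ to $\omega$. As $F^t$ is finite, it is a bijection.

Given $\tau$, apply (3) with $\omega=\tau+\alpha g_i(\tau)$. Injectivity forces $\omega+\alpha m=\tau$, and hence $m=g_i(\tau)$. Consequently
$$h_j(\psi(\tau))=g_i(\tau)[j]\quad\text{for all }j\in i,\qquad\text{where }\psi(\tau)=\tau+\alpha g_i(\tau)+\beta g_i(\tau).$$
Thus $\psi(\tau)$ determines all three coordinates of $g_i(\tau)$, and with them $\tau$. So $\psi$ is injective, and $\psi(\tau)=0$ for some $\tau$. For this $\tau$ we get $(h_j(0))_{j\in i}=g_i(\tau)\in T_i$. □

### 7.2 Proof of Theorem 3

A random node $x\notin N$ *feeds* a decision $d$ if there is a directed path from $x$ to $d$ whose interior nodes are all decisions outside $N$. Because $N$ is closed, each decision outside $N$ has a parent outside $N$. So does each member of $A$, since its family is not contained in $N$. Hence every member of $A$ has a feeder. We distinguish three cases.

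**Case 1: some node $x$ feeds every member of $A$.**

We first show that a decision $p\notin N$ that is a parent of some $e\in A$ belongs to $A$. Suppose it does not. It is $N$-linked to $e$, and $e$ is not its ancestor. By Lemma 2, no member of $A$ relies on $p$. So $p\in\Gamma_A$, and Lemma 3 gives $p\in S(A)$. This contradicts $S(A)\subseteq N$.

Following a feeding path backwards, we conclude that $x$ is a parent of some member of $A$. It is not a parent of all of them. So there are coupled $e,d\in A$ with $x\in\pi(e)\setminus\pi(d)$.

Follow a feeding path $x=p_0\to p_1\to\cdots$ towards $d$, up to its first node $p=p_l$ in $\pi(d)$. Then $l\ge1$, and $p$ is a decision outside $N$. Let $d$ rely on $e$ through $v$. The witnessing path extends through $x,p_1,\dots,p_{l-1}$ to $fa(p)$ without meeting $fa(d)$. Thus $d$ relies on $p$ through $v$.

We reduce from satisfiability of formulas in which each clause is entirely positive or entirely negative. This is NP-hard: replace each literal $\neg u$ by a new variable $u'$, and add the clauses $u\vee u'$ and $\neg u\vee\neg u'$. Let $\mu_i\in\mathbb F_2$ be the truth value that satisfies clause $i$ when given to any of its variables.

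The node $x$ draws a clause $i$, and $p_1,\dots,p_{l-1}$ copy it. The player $p$ chooses a variable $j$ of that clause and stores the label $j$. It also sends $\mu_i$ to $v$, hidden from $d$. The player $d$ chooses and publishes a bit, and $v$ tests that this bit equals $\mu_i$.

A satisfying assignment gives a perfect policy: $p$ names a variable that satisfies the clause, and $d$ answers with its value. Conversely, the choice of $d$ has the form $h_j(\omega+\mathbf 1\mu_i)$. For a perfect policy, the outcome $\omega=\mathbf 1\mu_i$ shows that clause $i$ has a variable $j$ with $h_j(0)=\mu_i$. So $j\mapsto h_j(0)$ satisfies the formula.

**Case 2: two coupled members $d_1,d_2$ of $A$ have no common feeder.**

Name them so that $d_2$ is not an ancestor of $d_1$. There is a single value node $v$ that carries their link and through which $d_2$ relies on $d_1$. Indeed, if the value node of the link does not witness this reliance, then Lemma 1(a) places the link in $M(d_2)$, and any witness of the reliance will do.

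Restrict $M(v)$ to the nodes outside $N$, and let $W$ be the component containing the link. It contains all parents of $d_1$ and $d_2$ outside $N$. Let each decision in $W$ select one parent outside $N$. This partitions $W$ into trees rooted at random nodes.

No tree contains both a parent of $d_1$ and a parent of $d_2$, because its root would feed both. For each $l\in\{1,2\}$, the trees containing a parent of $d_l$ have a connected union, because $\pi(d_l)$ is a clique. Add the remaining trees, one at a time, to an adjacent union. We obtain a partition of $W$ into two connected sets $W_1,W_2$. Each is a union of trees, and $\pi(d_l)\setminus N\subseteq W_l$.

Given an instance of TRIPLES, let each root in $W_1$ draw a constraint and each root in $W_2$ draw a variable. Copy these labels down the trees.

For every edge of $W$, a node of $An(v)$ whose family contains the edge publishes a one-bit flag. Within $W_1$ or $W_2$, the flag says that the two labels are equal. Between them, it says that the variable belongs to the constraint. All flags are 1 exactly when $W_1$ carries a single constraint $i$ and $W_2$ carries a single variable $j\in i$. Every such pair has positive probability.

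The player $d_1$ reads a constraint $i$ from one fixed parent and chooses $m\in T_i$. It sends $m$ to $v$, hidden from $d_2$. The player $d_2$ reads a variable $j$ from one fixed parent and chooses a bit $b$. It publishes $b$ and the type of $j$. If all flags are 1, the node $v$ tests that $b=m[j]$.

Answering according to a satisfying assignment is perfect. Conversely, suppose all flags are 1. The view of $d_1$ is then a function of $(i,\omega)$, and that of $d_2$ is a function of $(j,\omega+\mathbf 1m)$. A perfect policy therefore satisfies (3) with $\alpha=\mathbf 0$ and $\beta=\mathbf 1$. By Lemma 5 the instance is satisfiable.

**Case 3: each coupled pair in $A$ has a common feeder, but $A$ has none.**

Take a maximal subset $A'\subseteq A$ that is connected under coupling and has a common feeder $x$. Since $A'\ne A$, some $e\in A'$ is coupled to some $d\notin A'$. Let $y$ feed both $e$ and $d$. By maximality, $x$ does not feed $d$, and $y$ does not feed all of $A'$.

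Follow a path in $A'$ from $e$ up to its first member that $y$ does not feed. Reversing it and appending $d$ gives distinct decisions $d_1,\dots,d_k$, with $k\ge3$, such that:

- consecutive decisions are coupled;
- $x$ feeds all of them except $d_k$;
- $y$ feeds all of them except $d_1$.

This description is symmetric in the two ends. We may therefore assume that $d_k$ is not an ancestor of $d_1$.

Given an instance of TRIPLES, let $x$ draw a constraint $i$ and a mask $r\in\mathbb F_2^3$. Let $y$ draw a variable $j$ and a mask $r'\in\mathbb F_2^3$. Every decision outside $N$ fed by $x$ copies $(i,r)$, and every one fed by $y$ copies $(j,r')$. A decision then has either pair in its view exactly when the corresponding node feeds it.

The player $d_1$ chooses $m_1\in T_i$. For $1<l<k$, the player $d_l$ chooses $m_l\in\mathbb F_2^3$. The player $d_k$ chooses a bit $b$. There are three kinds of tests.

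1. Take a value node through which $d_1$ relies on $d_2$. The player $d_2$ sends it $m_2+r$, hidden from $d_1$, using draws $\omega_1$. The player $d_1$ publishes $m_1+r$. The node tests that the two are equal.
2. For $2\le l\le k-2$, the players $d_l$ and $d_{l+1}$ publish $m_l+r+r'$ and $m_{l+1}+r+r'$. A common value descendant tests that the two are equal.
3. Take a value node through which $d_k$ relies on $d_{k-1}$. The player $d_{k-1}$ sends it $m_{k-1}+r'$, hidden from $d_k$, using draws $\omega_2$. It also publishes a flag saying whether $j\in i$. The player $d_k$ publishes $b$, $r'$ and the type of $j$. If the flag is 1, the node tests that $b=m_{k-1}[j]$.

Given a satisfying assignment, let $d_1,\dots,d_{k-1}$ choose its triple on $i$, and let $d_k$ choose its value on $j$. This policy is perfect.

Conversely, take a perfect policy and an outcome with $j\in i$. The first two kinds of tests force $m_1=\dots=m_{k-1}$. Call this triple $m$, and put $\omega=(r,r',\omega_1,\omega_2)$.

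The player $d_1$ sees neither its own publication $m+r$ nor the three quantities that $d_k$ publishes in the last test. By Lemma 4, its view is a fixed function of $i$ and
$$(r,\ r'+m,\ \omega_1+\mathbf 1m,\ \omega_2).$$
To check this, note that the first hidden message shows it only a function of $\omega_1+\mathbf 1(m+r)$. The middle tests show at most $m+r+r'$. The fields of the last hidden message are functions of $\omega_2$ and $m+r'$.

In the same way, the view of $d_k$ is a fixed function of $j$ and
$$(r+m,\ r',\ \omega_1,\ \omega_2+\mathbf 1m).$$
The two displayed vectors have the form $\omega+\alpha m$ and $\omega+\beta m$. So (3) holds, and the instance is satisfiable by Lemma 5.

The three cases are exhaustive. In each of them it is NP-hard to decide whether the optimal value is zero. □

**Corollary 1** *Assume $\mathrm P\ne\mathrm{NP}$, and let $G$ be saturated. Then $\mathrm{EVAL}(G,B,q)$ is solvable in polynomial time for every fixed $q$ if and only if $(G,B)$ is blockwise-decomposable. If, in addition, the family of each decision is contained in the parent set of some value node, the same equivalence holds for networks without framing functions.*

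**Proof:** The first assertion combines Theorems 2 and 3. For the second, drop the framing functions from the reductions and charge $-1$ for an illegitimate action at the corresponding value node. A policy of value zero takes illegitimate actions only in states of probability zero, where they can be replaced. □

# Part III: Related work and Summary

## 8 Related work

The starting point is the body-and-tail theorem of Zhang, Qi and Poole (1993). Its closest successors are the soluble diagrams of Lauritzen and Nilsson (2001) and the relevance graphs of Koller and Milch (2003), from whom we take the notion of reliance. Detwarasiti and Shachter (2005) and Lee (2020) optimize groups of decisions jointly. These methods give no general polynomial bound for a group of mutually reliant decisions. Theorem 2 gives one for all fixed blockwise-decomposable skeletons.

Mauá, de Campos and Zaffalon (2012a, 2012b) let the skeleton grow. They prove that exact evaluation is NP-hard even when the treewidth and all frames are bounded, and they give an approximation scheme for that case. Every skeleton is blockwise-decomposable when $B=Y$, so their hardness result explains why Theorem 2 fixes the skeleton.

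Describing a best response by a few real parameters is an old idea. It underlies the likelihood-ratio rules of decentralized detection with conditionally independent sensors (Tenney and Sandell 1981, Tsitsiklis 1993). It also underlies the coverage set algorithm of Becker et al. (2004) and the bilinear method of Petrik and Zilberstein (2009). Our enumeration of sign vectors is the usual method for Minkowski sums in fixed dimension (Gritzmann and Sturmfels 1993). Conditioning on shared observations is the principle of the common information approach (Nayyar, Mahajan and Teneketzis 2013). What we add is the decomposition for arbitrary skeletons, the recursive alternation of these two devices, and the proof that under the assumptions of Corollary 1 they account for every tractable case.

Hardness was known for particular structures, including decentralized detection with dependent observations (Tsitsiklis and Athans 1985) and the discrete Witsenhausen problem (Papadimitriou and Tsitsiklis 1986). Those results need no framing functions, whereas Theorem 3 uses them to cover every saturated skeleton that fails the condition.

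Parity constructions along a connecting path, as in Lemma 4, are standard in work on the value of information. So is closing a set under the decisions it determines. Carey, Lee and Evans (2024) review both. Asking one player about a constraint and another about a variable is the familiar two-prover game.

## 9 Summary

We have extended the decomposition of decision networks to separators that contain unobserved variables with bounded frames. The undetermined part of the network acts on the best response of a block through a sparse vector. This yields an exact polynomial-time algorithm for every fixed blockwise-decomposable skeleton and every fixed bound on the designated frames. For saturated skeletons with framing functions, no other skeleton admits such an algorithm for every bound, unless $\mathrm P=\mathrm{NP}$.

Three matters are left open. The exponent in Theorem 2 is large, and we have not tried to minimize it. Theorem 3 gives hardness for some constant $q$, and does not classify a prescribed bound such as $q=2$. Finally, we have proved no converse for unsaturated skeletons, nor for networks without framing functions beyond those of Corollary 1.
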